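\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cQ}{{\mathcal Q}}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A pigeonhole proof for learning from partial correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta and Luby showed that a consistent learner quickly reaches low error even
if its expert corrects just one, adversarially chosen, part of each wrong
prediction. We give a short proof of their theorem, with the same constants, by
replaying a single random query at several moments of the run and applying the
pigeonhole principle.
\end{abstract}

\section{Introduction}

Suppose that a program is learning to read scanned forms, each with $c$ fields.
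A clerk looks at a random form together with the program's transcription. If
every field is right, the clerk approves it. If not, the clerk retypes one wrong
field and moves on. The choice of field is entirely up to the clerk, who might,
say, never mention the address as long as the name is also wrong. How many forms
does the program need?

This is an instance of {\em learning from partial correction}, a model due to
\citet{DL17}. The feedback is a biased sample of the fields, and the bias changes
as the learner improves. Even so, their main theorem says that
$O((c/\epsilon)\log(|\cH|/\delta))$ steps suffice to reach error $\epsilon$ with
confidence $1-\delta$, where $\cH$ is the hypothesis class. We derive this theorem
from a simple fact: one form cannot be corrected more than $c$ times without some
field being corrected twice.

\subsection{Learning procedure}

Let $\cH$ be a finite class containing a target $h^*$, and let $\mu$ be a
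distribution on a set of queries $\cQ$. A hypothesis answers a query with $c$
components, $h(q) = (h(q,1),\ldots,h(q,c))$. Write $[c] = \{1,\ldots,c\}$.

At step $t = 1,2,\ldots$ the learner holds a hypothesis $h_t \in \cH$. A query $q$
is drawn from $\mu$, independently of the past, and the expert sees $q$ and
$h_t(q)$. We record the expert's {\em reply} as the set $A \subseteq [c]$ of
components whose true values it reveals. There are two possibilities.
\begin{itemize}
\item If $h_t(q) = h^*(q)$, the reply is an {\em acceptance}: $A = [c]$.
\item Otherwise it is a {\em correction}: $A = \{j\}$ for some $j$ with
$h_t(q,j) \neq h^*(q,j)$. The choice of $j$ may be randomized and may depend on
everything that has happened so far.
\end{itemize}
A reply $A$ on query $q$ {\em refutes} $h$ if $h(q,j) \neq h^*(q,j)$ for some
$j \in A$. A hypothesis is {\em consistent} with a set of steps if none of their
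replies refutes it.

The {\em stick-with-it algorithm} has an integer parameter $k \geq 1$. At steps
$1, k+1, 2k+1, \ldots$ it selects an arbitrary hypothesis consistent with all
earlier steps, and it keeps that hypothesis for $k$ steps. The {\em base
algorithm} is the case $k=1$.

\subsection{Results}

Define the error on whole queries and the error on components by
\[
\err(h) = \Pr[h(q) \neq h^*(q)], \qquad \err_c(h) = \Pr[h(q,j) \neq h^*(q,j)],
\]
where $q \sim \mu$ and $j$ is independent and uniform in $[c]$. Fix
$0 < \epsilon,\delta < 1$ and put
\[
\ell = \ln \frac{|\cH|}{\delta}, \qquad
N = c \cdot \left(\frac{2\ell}{\epsilon} + k\right).
\]
\citet{DL17} prove that for every expert, with probability at least $1-\delta$,
the learner holds a hypothesis with $\err(h_t) \leq \epsilon$ at some step
$t \leq 2N$. This is their Theorem~2 for $k=1$ and their Theorem~5 for general
$k$. Theorem~\ref{thm:main} below contains both.

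The original proof builds an effective sampling distribution on
$\cQ \times [c]$, using a filling procedure to divide the weight of each accepted
query among its components. It then sets a threshold beyond which a component
counts as oversampled, bounds the weight on such components in three lemmas, and
follows a truncated sum of weights through two separately analyzed phases.

We replace all of this by a short count for a single query
(Lemma~\ref{lem:count}), whose expectation is the theorem. From the original proof
we keep the elimination lemma (Lemma~\ref{lem:elim}, proved here in full) and the
idea of looking for a good hypothesis in the second half of the run. The only
outside result we use is the maximal inequality for nonnegative supermartingales.
A few more lines recover the original bound on $\err_c$ for all consistent
hypotheses (Theorem~\ref{thm:gen}).

\subsection{Related work}

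The model, both algorithms and the bounds are due to \citet{DL17}, and theirs is
the only earlier proof that we know of. \citet{TD18} use the same kind of feedback
in a setting where the learner selects its queries. The elimination lemma is an
adaptive form of the Occam's razor bound \citep{BEHW87}.

Our method also has precedents. Imaginary fresh data appears in the ghost samples
of \citet{VC71} and, for dependent data, in tangent sequences \citep{PG99}. In
their analysis of smoothed online learning, \citet{BRS24} apply a deterministic
fact about sequences at one random point and then average; \citet{XFBJK22} argue
in a similar way for reinforcement learning. Those two papers obtain cumulative
error of order $\sqrt{T}$ over $T$ steps, which corresponds to a $1/\epsilon^2$
rate. The $1/\epsilon$ rate here relies on the fact that an acceptance reveals
every component. Finally, pigeonhole arguments on subsequences of a run are
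familiar from the eluder dimension of \citet{RVR13}. What we contribute is the
count in Lemma~\ref{lem:count} and the reduction to it in
Section~\ref{sec:replay}.

\section{An illustrative example}

Suppose that the same query $q$ arrives at every step, as in one of the lower
bound examples of \citet[Section 2.2.1]{DL17}. The base algorithm then makes no
mistake after step $c$. By that time it has received either an acceptance or
corrections to $c$ different components, and in both cases it knows $h^*(q)$.

The same reasoning applies to a learner that sometimes ignores what it was told.

\begin{lemma}
\label{lem:count}
Let arbitrary hypotheses $g_1,\ldots,g_{2c}$ be shown on the same query $q$, and
let $A_i$ be any permitted reply to $g_i$. Call an index $i$ {\em stale} if one of
$A_1,\ldots,A_{i-1}$ refutes $g_i$. Then
\[
\#\{i > c : g_i(q) \neq h^*(q)\} \ \leq\ \#\{i : i \text{ is stale}\}.
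\]
\end{lemma}

\begin{proof}
Let $n$ be the left-hand side. If one of $A_1,\ldots,A_c$ is an acceptance, it
makes all $n$ of these indices stale. Otherwise there are $c+n$ corrections and
only $c$ components, so at least $n$ corrections repeat an earlier one. The index
$i$ of a repeated correction is stale, since $g_i$ is wrong on a component that
was already revealed.
\end{proof}

\section{Main result}

Let $m$ be the least multiple of $k$ that is at least $2\ell/\epsilon$. Then
$\ell/m \leq \epsilon/2$ and $cm < N$.

\begin{theorem}
\label{thm:main}
For every $k \geq 1$ and every expert, with probability at least $1-\delta$ the
hypotheses of the stick-with-it algorithm satisfy
\[
\frac{1}{cm} \sum_{t=cm+1}^{2cm} \err(h_t) < \epsilon .
\]
In particular, $\err(h_t) < \epsilon$ at some step $t \leq 2cm < 2N$.
\end{theorem}

For instance, with $k = \lceil 2\ell/\epsilon \rceil$ we have $m=k$, so one of the
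first $2c$ selected hypotheses has error below $\epsilon$.

In a real run no query need ever recur. But we can ask what the expert {\em would}
have replied to one fresh query at $2c$ different steps. We will see that a
hypothesis that survived the real replies is unlikely to be refuted by these
imaginary ones, so that few indices are stale.

\subsection{Eliminating hypotheses}

The {\em history} at step $t$ consists of everything that precedes the drawing of
that step's query, including $h_t$. Given the history, let $\gamma_t(q)$ be the
distribution of the expert's reply if the query turns out to be $q$. The
conditional probability that step $t$ refutes $h$ is then
\[
p_t(h) = \Pr_{q \sim \mu,\ A \sim \gamma_t(q)} [A \text{ refutes } h].
\]

\begin{lemma}
\label{lem:elim}
With probability at least $1-\delta$, we have $p_1(h) + \cdots + p_t(h) < \ell$
for every $t \geq 0$ and every $h \in \cH$ consistent with the first $t$ steps.
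\end{lemma}

\begin{proof}
Fix $h$. Let $M_t = \exp(p_1(h) + \cdots + p_t(h))$ if $h$ is consistent with the
first $t$ steps, and $M_t = 0$ otherwise. Given the history at step $t$, the
expectation of $M_t$ is $M_{t-1}\,(1-p_t(h))\,e^{p_t(h)} \leq M_{t-1}$. So $(M_t)$
is a nonnegative supermartingale with $M_0 = 1$. By the inequality of \citet{V39},
the probability that such a process ever reaches a level $a>0$ is at most $1/a$.
Take $a = e^{\ell} = |\cH|/\delta$ and sum over $h$.
\end{proof}

\subsection{Replaying one query}
\label{sec:replay}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run for which the conclusion of Lemma~\ref{lem:elim} holds, so that $h_t$,
$\gamma_t$ and $p_t$ are no longer random. Cut its first $2cm$ steps into $2c$
consecutive blocks of length $m$. All probabilities from here on refer to the
following experiment.
\begin{enumerate}
\item Draw one query $q \sim \mu$.
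\item For $i = 1,\ldots,2c$: pick a step $t_i$ uniformly from block $i$,
independently of all earlier draws, set $g_i = h_{t_i}$, and draw a reply
$A_i \sim \gamma_{t_i}(q)$.
\end{enumerate}
The probability that $A_i$ refutes a given $h$ is the average of $p_t(h)$ over
block $i$. Hence, for any $h$ consistent with the first $r$ blocks of the run, a
union bound gives
\begin{equation}
\label{eq:replay}
\Pr[\text{one of } A_1,\ldots,A_r \text{ refutes } h]
\ \leq\ \frac{1}{m} \sum_{t=1}^{rm} p_t(h)
\ <\ \frac{\ell}{m} \ \leq\ \frac{\epsilon}{2}.
\end{equation}
Since $k$ divides $m$, the hypothesis $g_i$ was selected during block $i$, and so
it is consistent with the first $i-1$ blocks. It depends only on $t_i$, which is
independent of $(q,A_1,\ldots,A_{i-1})$. We may therefore condition on $t_i$ and
apply \eqref{eq:replay} with $h = g_i$ and $r = i-1$, obtaining
\begin{equation}
\label{eq:stale}
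\Pr[i \text{ is stale}] < \frac{\epsilon}{2}.
\end{equation}
Finally, $\Pr[g_i(q) \neq h^*(q)]$ is the average of $\err(h_t)$ over block $i$.
Taking expectations in Lemma~\ref{lem:count},
\[
\frac{1}{m} \sum_{t=cm+1}^{2cm} \err(h_t)
\ \leq\ \sum_{i=1}^{2c} \Pr[i \text{ is stale}] \ <\ c\,\epsilon . \qedhere
\]
\end{proof}

\section{Generalization bound}

The first half of the same experiment gives the generalization bound of
\citet[Section 4]{DL17}.

\begin{theorem}
\label{thm:gen}
With probability at least $1-\delta$, every $h \in \cH$ consistent with the first
$cm < N$ steps satisfies $\err_c(h) < \epsilon$.
\end{theorem}

\begin{proof}
Fix a run as in Section~\ref{sec:replay} and such an $h$. Perform the experiment,
and draw $j$ uniformly from $[c]$, independently of it. Let
$U = [c] \setminus (A_1 \cup \cdots \cup A_c)$. If one of $A_1,\ldots,A_c$ is an
acceptance, then $U$ is empty. Otherwise all $c$ are corrections, and $|U|$ is the
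number of them that repeat an earlier one. In both cases $|U|$ is at most the
number of stale indices $i \leq c$, so \eqref{eq:stale} gives
$\Pr[j \in U] = {\mathbb E}|U|/c < \epsilon/2$.

If $h(q,j) \neq h^*(q,j)$ and $j \notin U$, then one of $A_1,\ldots,A_c$ refutes
$h$. By \eqref{eq:replay}, this also has probability less than $\epsilon/2$.
Adding the two bounds gives $\err_c(h) < \epsilon$.
\end{proof}

\end{document}
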